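# A short proof of existence for the partial correlation graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial correlation graphical lasso (PCGLASSO) is a scale invariant estimator of a sparse Gaussian precision matrix, defined by a non-convex optimisation problem. A theorem of Carter and Molinari (2025) states that, with a strong enough penalty on the diagonal, this problem almost surely has a solution even though the sample covariance matrix is singular. This paper gives a short, elementary proof of that theorem for the whole range of parameters. The original case analysis of eigenvalues and eigenvectors is replaced by one explicit lower bound, obtained from $\log x\le x-1$ and a single term in the expansion of a determinant. The proof applies to any sample with a joint density. We also show that the threshold in the theorem cannot be improved.

Let $S$ be the sample covariance matrix of $n$ observations on $p$ Gaussian variables, from which a sparse precision matrix $\Theta$ is to be estimated. The graphical lasso (GLASSO) does this by placing an $l_1$ penalty on the entries of $\Theta$ (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). The graph it selects depends on the units of measurement, which led Carter et al. (2024) to penalise partial correlations instead.

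Factorise $\Theta=\xi\Delta\xi$, where $\xi=\operatorname{diag}(\xi_1,\dots,\xi_p)$ has $\xi_i>0$ and $\Delta$ is positive definite with unit diagonal. We call such a pair $(\Delta,\xi)$ feasible. Given parameters $\rho\ge0$ and $c>0$, a PCGLASSO estimate is a feasible pair that minimises

$$
F(\Delta,\xi)=-\log\det\Delta-2c\sum_{i=1}^p\log\xi_i+\operatorname{tr}(S\xi\Delta\xi)+\rho\sum_{i\ne j}|\Delta_{ij}|. \tag{1}
$$

Whether a minimiser exists for $n\le p$ was studied by Carter and Molinari (2025), whose Theorem 1.1 gives the sufficient condition $c<(n-1)/p$. Carter (2025, Corollary 2) builds on their argument to treat other diagonal penalties, and the theorem is quoted by Carter (2026) and Arenaza et al. (2026). The only proof we know of is the original one, which follows the eigenvalues of $\Theta$ to $0$ and $\infty$ and divides into cases according to the eigenvectors.

The proof in this paper starts from the fact that $\operatorname{tr}\Delta=p$ at every feasible point. In the trace term of (1), the singular matrix $\xi S\xi$ can therefore be replaced by the positive definite matrix $I+\xi S\xi$ at the cost of a constant. After this, $\Delta$ can be eliminated in one line.

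Section 1 states the theorem, gives the lower bound behind it and examines its threshold. Section 2 compares the proof with earlier arguments, and Section 3 is a brief discussion. The proofs are in the appendices.

## 1 Solution existence

The $l_1$ term in (1) is at most $\rho p(p-1)$, so it cannot offset the unbounded likelihood of a singular $S$. That has to be done by the choice of $c$. The following is the theorem of Carter and Molinari (2025), with the Gaussian assumption relaxed.

**Theorem 1.1.** *Take $2\le n\le p$, and suppose that the random vectors $X_1,\dots,X_n\in\mathbb R^p$ have a joint density on $\mathbb R^{np}$. In particular, they may be independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. Write $\bar X$ for their average and put*

$$
S=\frac1n\sum_{a=1}^n(X_a-\bar X)(X_a-\bar X)^{\mathsf T},\qquad k=p-(n-1).
$$

*With probability 1, the function (1) has a feasible minimiser for every $\rho\ge0$ and every $0<c<1-k/p$.*

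Appendix A contains the complete proof. To describe it, set

$$
r=n-1,\qquad u_i=2\log\xi_i,\qquad m=\min_{|J|\le r}\det S_J .
$$

Here $S_J$ is the principal submatrix indexed by $J\subseteq\{1,\dots,p\}$, and $\det S_\emptyset=1$. Note that $1-k/p=r/p$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

Almost surely $m>0$. In that case, for all $\rho\ge0$ and $c>0$, every feasible pair satisfies

$$
F(\Delta,\xi)\ \ge\ \log m+\Big(\frac rp-c\Big)\sum_i u_i^+ +c\sum_i u_i^- . \tag{2}
$$

The two coefficients are positive exactly when $0<c<r/p$, and a minimiser then exists by compactness.

Carter and Molinari (2025) reported numerical examples suggesting that the threshold is tight. The next result confirms this, and shows that existence at the threshold itself depends on $\rho$. It is not needed for Theorem 1.1.

**Proposition 1.2.** *For $S$ and $k$ as in Theorem 1.1, the following hold with probability 1.*

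1. *If $c>1-k/p$, then $F$ is unbounded below for every $\rho\ge0$.*
2. *If $c=1-k/p$, then $F$ is bounded below. It has no minimiser when $\rho=0$, and it has one when $\rho\ge2(\operatorname{tr}S-\log m)$.*

The proof is in Appendix B. Part 1 extends the construction of Carter (2025, Proposition 4) from one null vector of $S$ to the whole null space. For a different bounded penalty on $\Delta$, unboundedness in the case $c=1-1/n$, $n<p$ was shown by Arenaza et al. (2026, Proposition 1).

## 2 Comparison to earlier arguments

Carter and Molinari (2025, Appendix A) diagonalise both $S$ and $\Theta$. Their cases depend on which eigenvalues of $\Theta$ tend to $0$ or $\infty$, on how many eigenvectors lie in the null space of $S$, and on where those eigenvectors have zero entries. They select suitable monomials from $\prod_i\Theta_{ii}$, viewed as a polynomial in the eigenvalues, and combine them by Jensen's inequality. A further argument, based on the singular Wishart distribution, restricts the possible patterns of zeros. The limits are taken with the eigenvectors fixed and the constants depend on them, so uniformity over the eigenvectors also needs attention.

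None of these steps appears here. Inequality (2) holds at every feasible point with the same constant, and its proof has no cases or limits. The only property required of the sample is that $m>0$.

The individual tools are known. The elimination of $\Delta$ in (3) below is the usual Gaussian likelihood inequality, with $I+\xi S\xi$ in the role that $S+\rho I$ has for the GLASSO (Banerjee et al., 2008). It can also be read as weak duality for the optimisation over $\Delta$, whose dual was derived by Bogdan et al. (2025, Lemma 4). Bounding a diagonally scaled determinant through its expansion in minors, as in (4), is the method used by Barthe (1998) for the rank one Brascamp–Lieb constant. Almost sure positivity of the minors is classical (Dykstra, 1970), and we include the standard polynomial argument for it (see Okamoto, 1973). The contribution of this paper is to notice that the unit diagonal of $\Delta$ allows these tools to be combined into (2).

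## 3 Discussion

The proof gives a direct explanation of the threshold. A sample of size $n$ has positive principal minors up to order $n-1$, so $\det(I+\xi S\xi)$ controls the $n-1$ largest of the $u_i^+$. These account for at least a fraction $(n-1)/p$ of their total, and $c$ must stay below that fraction.

The only properties of the $l_1$ penalty used in Appendix A are continuity and non-negativity. Since adding a constant changes nothing, Theorem 1.1 holds for any continuous penalty on $\Delta$ that is bounded below. The argument does not address uniqueness, for which see Bogdan et al. (2025). Nor does Proposition 1.2 determine exactly which $\rho$ give a minimiser at $c=1-k/p$.

## References

Arenaza, B., Samengo, I. and Risau-Gusman, S. (2026). A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577.

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9, 485–516.

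Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 335–361.

Bogdan, M., Chojecki, A., Hejný, I., Kołodziejek, B. and Wallin, J. (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258, revised version.

Carter, J. S. (2025). Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005, revised version.

Carter, J. S. (2026). Parameterising Gaussian graphical models. arXiv:2609.00288.

Carter, J. S. and Molinari, C. (2025). Existence and optimisation of the partial correlation graphical lasso. arXiv:2510.25712.

Carter, J. S., Rossell, D. and Smith, J. Q. (2024). Partial correlation graphical LASSO. *Scandinavian Journal of Statistics*, 51, 32–63.

Dykstra, R. L. (1970). Establishing the positive definiteness of the sample covariance matrix. *Annals of Mathematical Statistics*, 41, 2153–2154.

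Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9, 432–441.

Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Annals of Statistics*, 1, 763–765.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94, 19–35.

# Appendices

## A Proof of Theorem 1.1

**The minors are positive.** Fix $J$ with $1\le|J|\le n-1$. Then $\det S_J$ is a non-negative polynomial in the data. To see that it is not identically zero, choose data whose restrictions to $J$ include $0$ and all the standard basis vectors of $\mathbb R^J$. For $v\ne0$, the number $v^{\mathsf T}S_Jv$ is then the sample variance of a list containing $0$ and every $v_j$, so it is positive.

A non-zero polynomial vanishes only on a set of Lebesgue measure zero, and there are finitely many $J$. Hence $m>0$ with probability 1. This event does not involve $\rho$ or $c$, and we assume it from now on.

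**Eliminating $\Delta$.** Let $A=I+\xi S\xi$, which is positive definite. The eigenvalues of $A\Delta$ are those of $A^{1/2}\Delta A^{1/2}$, so they are positive. Using $\operatorname{tr}\Delta=p$ and summing $x-1\ge\log x$ over these eigenvalues gives

$$
\operatorname{tr}(S\xi\Delta\xi)=\operatorname{tr}(A\Delta)-p\ \ge\ \log\det A+\log\det\Delta .
$$

Substitute this into (1) and drop the non-negative $l_1$ term to get

$$
F(\Delta,\xi)\ \ge\ \log\det A-c\sum_iu_i. \tag{3}
$$

**Keeping one minor.** Linearity of the determinant in each column gives $\det(I+B)=\sum_J\det B_J$ for any square matrix $B$. Thus

$$
\det A=\sum_{J\subseteq\{1,\dots,p\}}\det(S_J)\exp\Big(\sum_{j\in J}u_j\Big), \tag{4}
$$

and every term is non-negative. Form $J$ by taking $r$ indices with the largest $u_j$ and discarding those with $u_j\le0$. Then $\det S_J\ge m$. Also $\sum_{j\in J}u_j$ is the sum of the $r$ largest of the $p$ numbers $u_i^+$, so it is at least $\frac rp\sum_iu_i^+$. Keeping only this term of (4) gives

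$$
\log\det A\ \ge\ \log m+\frac rp\sum_iu_i^+ .
$$

Together with (3) and $u_i=u_i^+-u_i^-$, this proves (2).

**Compactness.** Suppose $0<c<r/p$. Put $\varepsilon=\min\{c,\,r/p-c\}>0$ and $M=F(I,I)$. By (2), a feasible pair with $F\le M$ satisfies

$$
\sum_i|u_i|\le R:=\frac{M-\log m}{\varepsilon}.
$$

The last two terms of (1) are non-negative, so the pair also satisfies $-\log\det\Delta\le M+cR$. It therefore lies in

$$
K=\Big\{(\Delta,\xi):\ \Delta\succeq0,\ \ \det\Delta\ge e^{-M-cR},\ \ \Delta_{ii}=1\text{ and }e^{-R/2}\le\xi_i\le e^{R/2}\text{ for all }i\Big\}.
$$

This set is closed, and it is bounded because $|\Delta_{ij}|\le1$. It consists of feasible pairs and contains $(I,I)$. The continuous function $F$ attains a minimum on $K$, of value at most $M$, while $F>M$ at every feasible pair outside $K$. This minimum is therefore global. $\square$

## B Proof of Proposition 1.2

Assume $m>0$, so that $S$ has rank at least $r$. The $n$ vectors $X_a-\bar X$ sum to zero, so the rank is exactly $r$ and the null space has dimension $k\ge1$. In terms of $\Theta=\xi\Delta\xi$, which ranges over all positive definite matrices,

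$$
F=-\log\det\Theta+(1-c)\sum_i\log\Theta_{ii}+\operatorname{tr}(S\Theta)+\rho\sum_{i\ne j}|\Delta_{ij}|. \tag{5}
$$

**Part 1.** Let $P$ be the orthogonal projection onto the null space of $S$, and take $\Theta=I+tP$ with $t>0$. Then $\det\Theta=(1+t)^k$, $\operatorname{tr}(S\Theta)=\operatorname{tr}S$ and $1\le\Theta_{ii}\le1+t$. By (5),

$$
F\le\big(p(1-c)^+-k\big)\log(1+t)+\operatorname{tr}S+\rho p(p-1).
$$

For $c>1-k/p$ the coefficient of the logarithm is negative, so $F\to-\infty$ as $t\to\infty$.

**Part 2.** Let $c=r/p$. Applying (2) with $\rho=0$ and then restoring the penalty gives

$$
F(\Delta,\xi)\ge\log m+\rho\sum_{i\ne j}|\Delta_{ij}|, \tag{6}
$$

so $F$ is bounded below.

If $\rho=0$, then (5) is differentiable on an open set, and a minimiser must satisfy $\Theta^{-1}=(1-c)\xi^{-2}+S$. Multiplying on both sides by $\xi$ gives

$$
\Delta^{-1}=\frac kpI+\xi S\xi .
$$

Hence $\Delta$ has $k$ eigenvalues equal to $p/k$ and $r\ge1$ further positive eigenvalues. This contradicts $\operatorname{tr}\Delta=p$, so there is no minimiser.

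Now let $\rho\ge2(\operatorname{tr}S-\log m)$. This number is positive, since $m\le1$ and $S_{ii}\ge m>0$. By (6), a feasible pair with $F\le F(I,I)=\operatorname{tr}S$ has $\sum_{i\ne j}|\Delta_{ij}|\le\frac12$, and so $\Delta\succeq\frac12I$. Since also $\log\det\Delta\le\operatorname{tr}\Delta-p=0$, such a pair satisfies

$$
\operatorname{tr}S\ \ge\ F(\Delta,\xi)\ \ge\ \sum_i\Big(\tfrac12S_{ii}e^{u_i}-cu_i\Big).
$$

Each summand is bounded below and tends to $\infty$ as $|u_i|\to\infty$, so the $u_i$ are bounded. The pairs with $F\le F(I,I)$ thus lie in a compact set of feasible pairs, and $F$ attains its minimum. $\square$
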